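# Sharp Renorming Theorem for Banach Spaces with a Strongly Monotone and $n$-Cyclically Monotone Operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Splitting methods for sums of monotone operators are usually set in 2-uniformly convex Banach spaces, where the duality mapping is strongly monotone. We determine how much of this geometry is forced by a strongly monotone operator that need not be a gradient. If a real Banach space carries, on a nonempty open set, a strongly monotone operator that is $n$-cyclically monotone with $n\ge3$, then it has an equivalent $q$-uniformly convex norm for every $q>2n/(n-2)$. Conversely, for $n\ge 2$ and $2\le q<2n/(n-2)$, we construct a reflexive space that has no such norm but carries a continuous, everywhere defined, strongly monotone and $n$-cyclically monotone operator. In particular, strong monotonicity alone forces no fixed power type of convexity. We deduce the dual result for coercive inverse strongly monotone operators. For $n\geq 3$, the endpoint $q=2n/(n-2)$ is not decided.

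**Key Words:** Strongly monotone operator, inverse strongly monotone operator, cyclic monotonicity, 2-uniformly convex Banach space, renorming, martingale.

**Contents**

1. Introduction
2. Preliminaries
3. Main Results
4. Numerical Example

## 1. Introduction

Let $E$ be a real Banach space. The monotone inclusion problem asks for $x\in E$ such that
$$0\in Ax+Bx,$$
where $A:E\to2^{E^*}$ is maximal monotone and $B:E\to E^*$ is inverse strongly monotone. It contains convex minimization problems and variational inequalities. Oyewole, Jolaoso, Mewomo and Khan [15] treated it together with split feasibility and equilibrium constraints, using an anchored parallel version of Tseng's method [21].

Their abstract speaks of reflexive, strictly convex and smooth spaces, but their theorem, like most in this area, assumes a 2-uniformly convex domain. This hypothesis supplies the estimate $\phi(x,y)\ge c^{-1}\|x-y\|^2$ for the Lyapunov functional [15, Lemma 2.6], and so makes the duality mapping $J$ strongly monotone. See [9] for recent work on strong monotonicity in such spaces.

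On the other hand, Bùi and Combettes [6] and Giselsson [8] built splitting methods in which $J$ is replaced by a monotone kernel $G$ that need not be a gradient. This raises the question of whether non-gradient kernels reach new spaces. *Does the existence of a strongly monotone operator force an equivalent 2-uniformly convex norm? If not, what does it force?*

Two cases are classical. A bounded linear strongly monotone operator defines an equivalent Hilbert norm. If $G$ is strongly monotone and cyclically monotone of every order, then it is a selection of a subdifferential [18], and $E$ has an equivalent 2-uniformly convex norm (see [4,16]). Between monotone operators and subdifferentials lie the $n$-cyclically monotone operators [1,3]. The case $n=3$ is familiar from Hammerstein equations [5].

Related questions have been studied for other invariants. Rademacher cotype 2 does not even imply reflexivity [17]. Uniform convexity of power type 2 implies Ball's Markov cotype 2 [2,12], and nontrivial Markov type was recently shown to force superreflexivity [14].

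In this paper we find the critical exponent for every order $n$. It is
$$q_n=\frac{2n}{n-2},\qquad q_2=\infty .$$
A strongly monotone, $n$-cyclically monotone operator on a nonempty open set forces a $q$-uniformly convex renorming for each $q>q_n$, and for no $q<q_n$ (Theorem 3.6). Thus the critical exponent is 6 for $n=3$, and no finite order of cyclic monotonicity recovers the hypothesis of [15].

The positive half follows from Green's formula, applied to a harmonic family of martingale transforms. For the negative half, we compose a fractional difference matrix with convex functions of a measure on a tree. We use Asplund's sector criterion [1] and the renorming method of Enflo and Pisier [7,16]. The design of our spaces draws on the James tree space [10] and on the multiscale decompositions of Pisier and Xu [17].

## 2. Preliminaries

All spaces are real, and $B_E$ is the closed unit ball of $E$. We write the duality pairing in either order. Let $\Omega\subset E$. An operator $G:\Omega\to E^*$ is called:

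(a) *strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\alpha\|x-y\|^2$ on $\Omega$ for some $\alpha>0$;

(b) *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$ on $\Omega$;

(c) *$n$-cyclically monotone* if
$$\sum_{i=1}^n\langle Gx_i,x_i-x_{i+1}\rangle\ge0\quad\text{whenever }x_1,\dots,x_n\in\Omega,\ x_{n+1}=x_1;$$

(d) *coercive* if $\langle Gx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

For $n=2$, property (c) is monotonicity. It is preserved by sums, by inversion (reverse the cycle), and by passing from $G$ to $Y^*GY$ with $Y$ linear. Symmetric positive semidefinite matrices have it for every $n$.

A norm is *$q$-uniformly convex* if $1-\|(x+y)/2\|\ge c\|x-y\|^q$ on the unit ball for some $c>0$. This implies reflexivity, and it is equivalent to $q/(q-1)$-uniform smoothness of the dual norm.

All martingales $(f_k)_{k=0}^N$ are defined on finite probability spaces, and $d_k=f_k-f_{k-1}$.

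**Lemma 2.1.** [1] *Let $X$ be finite-dimensional. A linear map $W:X\to X^*$ is $n$-cyclically monotone if and only if, for all $x,y\in X$,*
$$\cos\tfrac\pi n\,\big|\langle Wx,y\rangle-\langle Wy,x\rangle\big|\le\sin\tfrac\pi n\,\big(\langle Wx,x\rangle+\langle Wy,y\rangle\big).$$
*Equivalently, the complex numerical range of $W$ lies in the sector $|\arg z|\le\pi/n$.*

**Lemma 2.2.** [19,13] *A monotone operator on an open subset of a Banach space is locally bounded. In finite dimensions it is continuous almost everywhere.*

**Lemma 2.3.** [11] *Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, and let $F:\mathcal K\to\mathbb R^m$ be continuous and coercive. For each $y\in\mathbb R^m$ there is $\xi\in\mathcal K$ with $\langle F\xi-y,\tilde\xi-\xi\rangle\ge0$ for all $\tilde\xi\in\mathcal K$.*

**Lemma 2.4.** [16] *If $E$ has an equivalent $q$-uniformly convex norm, then there is $C$ such that $\sum_k\mathbb E\|d_k\|^q\le C\,\mathbb E\|f_N\|^q$ for all $E$-valued martingales.*

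We also need a converse. It is a variant of the arguments in [7,16], and we prove the form that we use.

**Lemma 2.5.** *Let $r\ge2$. Suppose that $\sum_{k=1}^N\mathbb E\|d_k\|^2\le C_0N^{1-2/r}$ for every $N$ and every martingale in $B_E$. Then $E$ has an equivalent $q$-uniformly convex norm for every $q>r$.*

*Proof.* Take a martingale in $B_E$ and $\delta\in(0,2]$. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|f_k-f_{\tau_i}\|\ge\delta/2$. If there is no such $k$, put $\tau_{i+1}=\infty$, and let $f_\infty$ be the final value. Let $\nu$ be the number of finite $\tau_i$ with $i\ge1$. Every $k$ with $\|d_k\|\ge\delta$ is one of these times.

Apply the hypothesis to $(f_{\tau_{i+j}})_{j=0}^l$, conditioned on $\{\nu\ge i\}$. For $l=\lceil(8C_0\delta^{-2})^{r/2}\rceil$ we get
$$\mathbb P(\nu\ge i+l\mid\nu\ge i)\le4C_0\delta^{-2}l^{-2/r}\le\tfrac12 .$$
Hence $\mathbb E\nu\le2l\le C\delta^{-r}$. Integration against $q\delta^{q-1}d\delta$ gives $\sum_k\mathbb E\|d_k\|^q\le C_1$, with $C_1$ independent of the martingale.

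Let $\psi(x)$ be the supremum of this sum over the martingales in $B_E$ that start at $x$. Then $\psi$ is even and $0\le\psi\le C_1$. Concatenation of martingales shows that $\psi$ is concave and that
$$\psi\big(\tfrac{x+y}2\big)\ge\tfrac12(\psi(x)+\psi(y))+\big\|\tfrac{x-y}2\big\|^q .$$
The convex function $\varphi(x)=\|x\|+\psi(0)-\psi(x)$ satisfies $\|x\|\le\varphi(x)\le(1+C_1)\|x\|$ on $B_E$. So $\{\varphi\le1/2\}$ is the unit ball of an equivalent norm $|\cdot|$.

Let $x,y$ lie in this ball. Put $z=(x+y)/2$ and $t=\|(x-y)/2\|^q/(1+C_1)$. Then
$$\varphi((1+t)z)\le(1-t)\varphi(z)+t\varphi(2z)\le\tfrac12 .$$
Thus $1-|z|\ge t/2$, as required. □

## 3. Main Results

Fix an integer $n\ge2$. We consider the problem of finding the $q$ for which a strongly monotone, $n$-cyclically monotone operator forces a $q$-uniformly convex renorming. We first prove the inequality behind the positive result, then construct the examples, and finally combine the two.

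**Lemma 3.1.** *Let $n\ge3$ and $1/n<\gamma<1/2$. Let $G:8B_E\to E^*$ be $n$-cyclically monotone, with $\|Gx\|\le M$ and $\langle Gx-Gy,x-y\rangle\ge\|x-y\|^2$. Then every martingale in $B_E$ satisfies*
$$\sum_{k=1}^N\mathbb E\|d_k\|^2\le C(n,\gamma)\,M\,N^{2\gamma}.\tag{3.1}$$

*Proof.* Restrict $G$ and its values to the finite-dimensional span of the martingale. By Lemma 2.2 we may convolve $G$ with a smooth probability density of small support. This preserves the hypotheses, so we may assume that $G$ is smooth on $7B_E$. Its derivatives are then $n$-cyclically monotone and satisfy $\langle G'(x)h,h\rangle\ge\|h\|^2$.

Put $\psi=\pi\gamma$, and let $\Phi(z)=ie^{-i\psi}z^\gamma$ on the closed upper half-plane. For real $x$,
$$\operatorname{Re}\Phi(x)=0\quad(x<0),\qquad\operatorname{Re}\big(e^{i\psi}\Phi'(x)\big)=0\quad(x>0).\tag{3.2}$$
On the half-disc $\Delta=\{z=x+iy:|z|\le2,\ y\ge0\}$ define the random harmonic function
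$$g(z)=\sum_{k=1}^N\operatorname{Re}\Phi(z-k/N)\,d_k .$$
Summation by parts gives, for real $a_k$,
$$\Big\|\sum_ka_kd_k\Big\|\le|a_1|+|a_N|+\sum_{k<N}|a_{k+1}-a_k|.\tag{3.3}$$
For $z\in\Delta$ we have $|\Phi(z-t)|\le2$ on $0\le t\le1$ and $\int_0^1|\Phi'(z-t)|\,dt\le2$. Hence $\|g\|\le6$ on $\Delta$.

Consider the vector field $V=(V_1,V_2)$ given by
$$V_1=\mathbb E\langle Gg,\ \sin\psi\,g_x-\cos\psi\,g_y\rangle,\qquad V_2=\mathbb E\langle Gg,\ \cos\psi\,g_x+\sin\psi\,g_y\rangle .$$
Write $W=G'(g)$. Since $g_{xx}+g_{yy}=0$ and $g_{xy}=g_{yx}$, Lemma 2.1 gives, for $y>0$,
$$\begin{aligned}\operatorname{div}V&=\sin\psi\,\mathbb E\big(\langle Wg_x,g_x\rangle+\langle Wg_y,g_y\rangle\big)+\cos\psi\,\mathbb E\big(\langle Wg_y,g_x\rangle-\langle Wg_x,g_y\rangle\big)\\&\ge c\,\mathbb E\big(\|g_x\|^2+\|g_y\|^2\big),\end{aligned}\tag{3.4}$$
where $c=\sin\psi-\cos\psi\tan(\pi/n)>0$.

Next we bound the flux of $V$. Observe that
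$$\cos\psi\,g_x+\sin\psi\,g_y=\sum_k\operatorname{Re}\big(e^{i\psi}\Phi'(z-k/N)\big)d_k .$$
Let $z=x$ be real and different from all $k/N$. By (3.2), this sum contains only the $d_k$ with $k/N>x$, whereas $g(x)$ contains only those with $k/N<x$. The martingale property yields $V_2(x)=0$.

Moreover, $|V_2(x+iy)|\le2M\sum_k|x-k/N|^{\gamma-1}$, which is integrable on $[-2,2]$. So the flux through the chord at height $y$ tends to zero as $y\downarrow0$.

On the semicircle we have $|z-t|\ge1$ for $t\in[0,1]$, so $|\Phi'(z-t)|\le1$ and $|\Phi''(z-t)|\le1$. There (3.3) gives $|V_1|,|V_2|\le3M$. By Green's formula and (3.4),
$$\iint_\Delta\mathbb E\big(\|g_x\|^2+\|g_y\|^2\big)\,dx\,dy\le12\pi M/c.\tag{3.5}$$

Conditional expectations are contractions, so $a_k^2\,\mathbb E\|d_k\|^2\le4\,\mathbb E\|\sum_ja_jd_j\|^2$. Therefore the integrand in (3.5) is at least
$$\tfrac14\gamma^2|z-k/N|^{2\gamma-2}\,\mathbb E\|d_k\|^2$$
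for every $k$. Over the half-disc with centre $k/N$ and radius $1/(2N)$, this integrates to $\frac{\pi\gamma}8(2N)^{-2\gamma}\mathbb E\|d_k\|^2$. These half-discs do not overlap, and (3.1) follows. □

We turn to the examples. The next lemma produces an operator on a whole space from data on a compact convex set. Inequalities between vectors are coordinatewise. Dots denote derivatives at $\tau=0$ along a line $\mu+\tau\eta$.

**Lemma 3.2.** *Let $X$ be a finite-dimensional normed space, let $K\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $\Pi:\mathbb R^k\to X$ be linear. Let $U:K\to\mathbb R^l$ have convex components, and be $C^1$ on $K$ and $C^2$ in its interior. Let $W$ be an $n$-cyclically monotone $l\times l$ matrix. Suppose that:*

(a) $C_0^{-1}B_X\subset\Pi K\subset C_0B_X$;

(b) $WU(\mu)\ge0$ *and* $\langle WU(\mu),U(\tilde\mu)\rangle\le C_0$ *for all* $\mu,\tilde\mu\in K$;

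(c) $\|\Pi\eta\|^2\le C_0\big(\langle W\dot U,\dot U\rangle+\langle WU,\ddot U\rangle\big)$ *for all* $\mu\in\operatorname{int}K$ *and* $\eta\in\mathbb R^k$.

*Then there is a continuous, bijective, $n$-cyclically monotone $G:X\to X^*$ such that*
$$\langle Gx-Gy,x-y\rangle\ge\|x-y\|^2,\qquad\|Gx\|\le M\|x\|\qquad(x,y\in X),\tag{3.6}$$
*where $M$ depends only on $C_0$.*

*Proof.* The constants $C_1,C_2,C_3$ below depend only on $C_0$. Consider the cone
$$\mathcal K=\{\xi=(\lambda\mu,\lambda):\lambda\ge0,\ \mu\in K\}.$$
On it put $\Pi\xi=\lambda\Pi\mu$ and $V(\xi)=\lambda U(\mu)$. Define $F0=0$ and, for $\lambda>0$,
$$\langle F\xi,\tilde\xi\rangle=\langle WV(\xi),V'(\xi)\tilde\xi\rangle+\lambda\tilde\lambda .$$
The map $F$ is continuous on $\mathcal K$, because $V'$ is bounded.

We have $V'(\xi)\xi=V(\xi)$. By convexity, for $\tilde\xi\in\mathcal K$,
$$V'(\xi)\tilde\xi=\tilde\lambda\big(U(\mu)+U'(\mu)(\tilde\mu-\mu)\big)\le V(\tilde\xi).$$
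Since $WV\ge0$, it follows that
$$\langle F\xi,\xi-\tilde\xi\rangle\ge\langle WV(\xi),V(\xi)-V(\tilde\xi)\rangle+\lambda(\lambda-\tilde\lambda).$$
Summing along a cycle shows that $F$ is $n$-cyclically monotone. We also obtain
$$\langle F\xi,\xi\rangle\ge\lambda^2,\qquad\langle F\xi,\tilde\xi\rangle\le(C_0+1)\lambda\tilde\lambda .\tag{3.7}$$

Take an interior point $\xi$ and a direction $\dot\xi=(\eta+\dot\lambda\mu,\dot\lambda)$. Along this direction, $\dot V=\dot U+\dot\lambda U$ and $\ddot V=\ddot U/\lambda$. Hence
$$\langle F'(\xi)\dot\xi,\dot\xi\rangle=\langle W\dot V,\dot V\rangle+\langle WU,\ddot U\rangle+\dot\lambda^2,$$
and all three terms are nonnegative. The quadratic form of $W$ is positive semidefinite, so
$$\langle W\dot U,\dot U\rangle\le2\langle W\dot V,\dot V\rangle+2C_0\dot\lambda^2 .$$
Also $\|\Pi\dot\xi\|\le\|\Pi\eta\|+C_0|\dot\lambda|$. Thus (c) gives $\|\Pi\dot\xi\|^2\le C_1\langle F'(\xi)\dot\xi,\dot\xi\rangle$. By integration along segments and continuity,
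$$\|\Pi\xi-\Pi\tilde\xi\|^2\le C_1\langle F\xi-F\tilde\xi,\xi-\tilde\xi\rangle\qquad(\xi,\tilde\xi\in\mathcal K).\tag{3.8}$$

Let $y\in X^*$. Lemma 2.3 and (3.7) provide $\xi\in\mathcal K$ such that
$$\langle y,\Pi\xi-\Pi\tilde\xi\rangle\ge\langle F\xi,\xi-\tilde\xi\rangle\qquad(\tilde\xi\in\mathcal K).\tag{3.9}$$
Put $By=\Pi\xi$. By (3.8) and (3.9), $B$ is well defined, $C_1^{-1}$-inverse strongly monotone and $n$-cyclically monotone.

Taking $\tilde\xi=0$ in (3.9) gives $\langle y,By\rangle\ge\lambda^2$. Taking $\tilde\xi=\xi+(\tilde\mu,1)$ gives $\langle y,\Pi\tilde\mu\rangle\le(C_0+1)\lambda$ for every $\tilde\mu\in K$. By (a), we conclude that $\|y\|^2\le C_2\langle y,By\rangle$.

Finally, choose a symmetric positive definite linear map $Y:X^*\to X$ of norm at most one. Then $\|Yy\|^2\le\langle y,Yy\rangle$. The map $B+Y$ is continuous and strongly monotone, hence a homeomorphism. It is $n$-cyclically monotone and $C_3^{-1}$-inverse strongly monotone, and $\|y\|\le C_2\|(B+Y)y\|$. Take $G=C_3(B+Y)^{-1}$. □

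**The parameters.** Let $2\le q<q_n$. Choose $\beta,\kappa,b,s$, in this order, so that:

(i) $\dfrac12-\dfrac1n<\beta<\dfrac1q$ and $1-2\beta<\kappa<\dfrac2n$;

(ii) $0<b<1$ and, if $n\ge3$, $\dfrac{1+b}{1-b}\tan\dfrac{\kappa\pi}2\le\tan\dfrac\pi n$;

(iii) $1<s<\dfrac54$ and, with $p=\dfrac2s$ and $\theta=4(s-1)$,
$$\varepsilon:=\beta+\frac{\kappa(1-\theta)}2-\frac1p>0 .$$

Condition (ii) holds for small $b$, and (iii) holds for $s$ close to 1. Note that $\beta>0$, $0<\kappa<1$ and $1<p<2$. From now on, $C$ denotes constants that depend only on these parameters.

**The spaces.** Let $N\ge2$ be a power of two. Let $T$ be the rooted tree with levels $0,\dots,2N-1$ in which each non-terminal vertex has $D$ children, where $D^{p-1}\ge2N$. The letters $t$ and $L$ range over $\{1,2,4,\dots,N\}$.

For $w\in T$, let $T(w,t)$ consist of $w$ and its descendants at distance less than $t$. For a signed measure $z$ on $T(w,t)$ put
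$$\hat z=\sum_{v\in T(w,t)}z(v)\mathbf 1_{[w,v]}\in\mathbb R^T,$$
where $[w,v]$ is the path from $w$ to $v$. Thus, for $v\in T(w,t)$, the number $\hat z(v)$ is the mass of $v$ and its descendants. Let $X_N$ be $\mathbb R^T$ with the quotient norm
$$\|x\|=\min\Big\{\Big(\sum_{w,t}t^{-1}\|z_{w,t}\|_1^p\Big)^{1/p}:\ x=\sum_{w,t}t^{-1-\beta}\hat z_{w,t}\Big\},\tag{3.10}$$
where $z_{w,t}$ is a signed measure on $T(w,t)$.

**Lemma 3.3.** *There is a martingale in $2N^\beta B_{X_N}$ with at least $N$ differences whose norms are everywhere at least $(1-2^{-\beta})/4$.*

*Proof.* Using only $t=1$ in (3.10) gives $\|x\|\le\|x\|_p$. A vertex lies in $T(w,t)$ for at most $t$ vertices $w$. Hölder's inequality therefore gives
$$\|x\|_\infty\le\sum_tt^{-\beta}\|x\|\le(1-2^{-\beta})^{-1}\|x\|.\tag{3.11}$$

Let $v_0,\dots,v_{2N-1}$ be a uniformly random branch. For $1\le k<2N$ put $a_k=\min\{k,2N-k\}/N$ and
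$$d_k=a_k\big(\mathbf 1_{\{v_k\}}-D^{-1}\mathbf 1_{\{\text{children of }v_{k-1}\}}\big).$$
These are martingale differences. By (3.10), the vector
$$\sum_ka_k\mathbf 1_{\{v_k\}}=\frac1N\sum_{i=1}^N\mathbf 1_{[v_i,v_{i+N-1}]}$$
has norm at most $N^\beta$. The rest of $\sum_kd_k$ has $\ell_p$ norm at most $(2ND^{1-p})^{1/p}\le1$. So $\|\sum_kd_k\|\le2N^\beta$. The partial sums are conditional expectations of this sum and obey the same bound.

For $N/2\le k\le3N/2$ we have $d_k(v_k)\ge1/4$. Now apply (3.11). □

**The local matrices.** Fix a block $Q=T(o,L)$. For $v\in Q$, let $|v|$ be its distance from $o$, and let $v^{(k)}$ be its $k$th ancestor. A function on $Q$ is given the value zero at $v^{(k)}$ when $k>|v|$.

For $u\in\mathbb R^Q$, let $Pu(v)$ be the sum of $u$ over the children of $v$ in $Q$. Define the level sums
$$S_j(u)=\sum_{|v|=\max\{j,0\}}u(v)\qquad(-L\le j<L).$$

Write $(1-z)^\kappa=1-\sum_{k\ge1}c_kz^k$. Then $c_k>0$, $\sum_kc_k=1$, and $c_k$ is comparable to $k^{-1-\kappa}$. For a vector $S=(S_j)_{-L\le j<L}$, extended by $S_j=0$ for $j\ge L$, put
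$$(\Lambda S)_j=\sum_{k\ge1}c_k(S_j-S_{j+k})+b\sum_{k=1}^{j+L}c_k(S_{j-k}-S_j).$$
Choose $a>0$, depending only on $b$ and $\kappa$, such that $b\sum_{t\le k<2t}c_k\ge2at^{-\kappa}$ for every $t$. Define a matrix $W_Q$ and a linear functional $\ell_Q$ by
$$\langle W_Qu,\tilde u\rangle=L^{\kappa-1}\Big(\langle\Lambda S(u),S(\tilde u)\rangle+a\sum_{t<L}t^{-\kappa}\langle u-P^tu,\ \tilde u-P^t\tilde u\rangle\Big),\tag{3.12}$$
$$\ell_Q(u)=L^{\kappa-1}\sum_{v\in Q}(1+|v|)^{-\kappa}u(v).$$

**Lemma 3.4.** *For measures $\mu,\tilde\mu\ge0$ on $Q$, put $u=\hat\mu^{\,s}$ and $\tilde u=\hat{\tilde\mu}^{\,s}$. Then the following hold.*

(a) *$W_Q$ is $n$-cyclically monotone.*

(b) *$W_Qu\ge0$, $\ \langle W_Qu,\tilde u\rangle\le C\|\mu\|_1^s\|\tilde\mu\|_1^s$, and $0\le\ell_Q(u)\le C\|\mu\|_1^s$.*

(c) *Suppose that $\mu$ is strictly positive and $\|\mu\|_1\le1$. Let $\eta$ be a signed measure on $Q$, and put*
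$$H=\langle W_Q\dot u,\dot u\rangle+\langle W_Qu,\ddot u\rangle+\ell_Q(\ddot u).$$
*Then $\hat\eta=\sum_{t\le L}\sum_{w\in Q}t^{-1}\hat z_{w,t}$ for some signed measures $z_{w,t}$ on $T(w,t)$ which satisfy, for each $t\le L$,*
$$\Big(\frac1L\sum_{w\in Q}\|z_{w,t}\|_1^p\Big)^{1/p}\le C\Big(\frac tL\Big)^{\kappa(1-\theta)/2}H^{1/2}\,\|\mu\|_1^{s-1}.\tag{3.13}$$

*Proof.* (a) The matrix $\Lambda$ is the sum of the nonnegative diagonal matrix with entries $b\sum_{k>j+L}c_k$ and the Toeplitz matrix with symbol
$$(1-e^{i\xi})^\kappa-b(1-e^{-i\xi})^\kappa .$$
Since $|\arg(1-e^{i\xi})^\kappa|\le\kappa\pi/2$, condition (ii) places this symbol in the sector $|\arg z|\le\pi/n$. By Parseval's identity and Lemma 2.1, $\Lambda$ is $n$-cyclically monotone. The second term in (3.12) is symmetric and positive semidefinite. This proves (a).

(b) Put $m=\hat\mu$. Since $Pm\le m$ and $s>1$, we have $Pu\le u$. Hence $S_j=S_j(u)$ is nonincreasing in $j$, $\Lambda S\ge0$, and
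$$0\le(u-P^tu)(v)\le S_{|v|}-S_{|v|+t}.\tag{3.14}$$
For $0\le j<L$ put
$$\Gamma_j=a\sum_{t<L}t^{-\kappa}(S_{j-t}-S_{j+t}).$$
Grouping the indices $k$ into the intervals $[t,2t)$ shows that $(\Lambda S)_j\ge2\Gamma_j$.

Inside the bracket in (3.12), the coefficient of $\tilde u(v)$ in the second term is
$$a\sum_{t<L}t^{-\kappa}\big[(u-P^tu)(v)-(u-P^tu)(v^{(t)})\big].$$
By (3.14), its absolute value is at most $\Gamma_{|v|}$. Consequently
$$(W_Qu)(v)\ge L^{\kappa-1}\Gamma_{|v|}\ge0\tag{3.15}$$
and
$$\langle W_Qu,\tilde u\rangle\le2L^{\kappa-1}S_0(\tilde u)\sum_j(\Lambda S)_j .$$
By telescoping,
$$\sum_j(\Lambda S)_j\le2S_0\sum_kc_k\min\{k,2L\}\le CL^{1-\kappa}S_0 .$$
Since $S_0=\|\mu\|_1^s$, the second assertion follows. The third follows from $\sum_{0\le j<L}(1+j)^{-\kappa}\le CL^{1-\kappa}$.

(c) Put $R=\hat\eta/m$ on $Q$. Then $\dot u=suR$ and $\ddot u=s(s-1)uR^2$. In particular, each of the three terms of $H$ is nonnegative. Define
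$$\zeta_t(w)=\tfrac12m(w)\big(R(w)-R(w^{(t)})\big)\quad(t<L),\qquad\zeta_L(w)=m(w)R(w).$$

*Step 1: the decomposition.* Let $\Sigma R(v)=R(v^{(1)})$ and $M_t=t^{-1}\sum_{0\le k<t}\Sigma^k$. Then $M_1=I$ and $M_t-M_{2t}=\frac12M_t(I-\Sigma^t)$. Summing over $t<L$ gives $R=\sum_{t\le L}M_t(\zeta_t/m)$. After multiplication by $m$, this reads
$$\hat\eta=\sum_{t\le L}\sum_{w\in Q}\frac{\zeta_t(w)}t\cdot\frac{m\mathbf 1_{T(w,t)}}{m(w)} .$$
The last fraction equals $\hat\nu_{w,t}$ for a probability measure $\nu_{w,t}$ on $T(w,t)$. To obtain it, normalize the restriction of $\mu$ to $w$ and its descendants, and move each mass outside $T(w,t)$ to its nearest ancestor in $T(w,t)$. We take $z_{w,t}=\zeta_t(w)\nu_{w,t}$, so that $\|z_{w,t}\|_1=|\zeta_t(w)|$.

*Step 2: two weighted estimates.* We claim that, for every $t\le L$,
$$\sum_Qm^{s-2}\zeta_t^2\le CLH,\qquad\sum_Qm^{2s-2}\zeta_t^2\le CL(t/L)^\kappa H.\tag{3.16}$$
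Since $P^tu\le u$, the first sum is at most $\sum_QuR^2\le CL\,\ell_Q(\ddot u)$.

In the second sum, we use $u\le1$ to bound the contribution of the vertices with $|w|<t$ by
$$\sum_{|w|<t}u(w)R(w)^2\le Ct^\kappa L^{1-\kappa}\ell_Q(\ddot u).$$
This settles the case $t=L$.

Let $t<L$, and group the remaining vertices $w$ according to $v=w^{(t)}$. Fix such a $v$. Let $w_*$ maximize $m$ in its group, and put $\sigma=u(v)-u(w_*)$. In the next four displays, $w$ runs over this group. We have $\sum_{w\ne w_*}u(w)\le\sigma$ and
$$\sum_wu(w)\le m(w_*)^{s-1}m(v).$$
Use the inequality $1-x^s\le\frac s{s-1}(1-x^{s-1})$ with $x=m(w_*)/m(v)\in(0,1]$, and then (3.14). This gives
$$\sigma\le C(u-P^tu)(v)\le C\big(S_{|v|}-S_{|v|+t}\big).\tag{3.17}$$
We also have the identity
$$u(w_*)\big(R(v)-R(w_*)\big)=s^{-1}(\dot u-P^t\dot u)(v)-\sigma R(v)+\sum_{w\ne w_*}u(w)R(w).$$
Treat $w_*$ by this identity and the other vertices by the triangle inequality. The Cauchy–Schwarz inequality then yields
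$$\begin{aligned}\Big(\sum_wu(w)|R(w)-R(v)|\Big)^2&\le\Big(|(\dot u-P^t\dot u)(v)|+2\sigma|R(v)|+2\sum_{w\ne w_*}u(w)|R(w)|\Big)^2\\&\le3(\dot u-P^t\dot u)(v)^2+12\sigma\Big(u(v)R(v)^2+\sum_wu(w)R(w)^2\Big).\end{aligned}$$

The left side dominates the contribution of the group to the second sum in (3.16). By (3.15) and (3.17), we have $\sigma\le Ct^\kappa L^{1-\kappa}W_Qu$ at $v$ and at every vertex of the group. By (3.12) and the monotonicity of $\Lambda$,
$$\sum_{v\in Q}(\dot u-P^t\dot u)(v)^2\le Ct^\kappa L^{1-\kappa}\langle W_Q\dot u,\dot u\rangle .$$
Summation over $v$ proves (3.16).

*Step 3: interpolation.* We have $m\le1$ and
$$(1-\theta)(2s-2)+\theta(s-2)=-\frac\theta2-\frac{\theta^2}4\le2-2s .$$
So Hölder's inequality and (3.16) give
$$\sum_Qm^{2-2s}\zeta_t^2\le CL(t/L)^{\kappa(1-\theta)}H .$$
Since $(s-1)p=2-p$, a second application gives
$$\sum_Q|\zeta_t|^p\le\Big(\sum_Qm^{2-2s}\zeta_t^2\Big)^{p/2}\Big(\sum_Qm^2\Big)^{1-p/2}.$$
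Finally, $\sum_Qm^2\le L\|\mu\|_1^2$. This proves (3.13). □

Next we assemble the blocks, with bounds that do not depend on $N$.

**Lemma 3.5.** *There are continuous, bijective, $n$-cyclically monotone operators $G_N:X_N\to X_N^*$ that satisfy (3.6) with $M$ independent of $N$.*

*Proof.* Choose $k_0$ with $2^{k_0}\ge8\,\#T$, and let $h$ range over $\{\pm2^k:|k|\le k_0\}$. Consider families $\mu=(\mu_{o,L,h})$, where $\mu_{o,L,h}$ is a measure on $T(o,L)$. Put
$$\Pi\mu=\sum_{o,L,h}hL^{-1-\beta}\hat\mu_{o,L,h},\qquad\rho_{o,L}=\sum_h|h|^p\|\mu_{o,L,h}\|_1 .$$
Let $K$ be the polytope of families such that
$$\mu_{o,L,h}\ge0,\qquad\|\mu_{o,L,h}\|_1\le1,\qquad\sum_{o,L}L^{-1}\rho_{o,L}\le1 .$$

The components of $U(\mu)$ are the vectors $u_{o,L,h}=\hat\mu_{o,L,h}^{\,s}$ together with the scalar
$$U_0=1+\sum_{o,L,h}\frac{|h|^p}L\ell_{T(o,L)}(u_{o,L,h}).$$
They are convex and have the smoothness required in Lemma 3.2. Define $W$ by
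$$\langle WU,\tilde U\rangle=U_0\tilde U_0+\sum_{o,L,h}\frac{|h|^p}L\langle W_{T(o,L)}u_{o,L,h},\tilde u_{o,L,h}\rangle .$$
By Lemma 3.4(a) and (b), $W$ is $n$-cyclically monotone and hypothesis (b) of Lemma 3.2 holds.

*Hypothesis (a).* For $\mu\in K$, summing two geometric series gives
$$\sum_h|h|\,\|\mu_{o,L,h}\|_1\le\sum_h\min\{|h|,\ \rho_{o,L}|h|^{1-p}\}\le C\rho_{o,L}^{1/p}.$$
Hence $\|\Pi\mu\|\le C$.

Conversely, let $\|x\|\le1/4$, and take an optimal representation $(z_{o,L})$ in (3.10). For each of the positive and negative parts $z^\pm_{o,L}$, let $h^\pm$ be the least positive admissible value of $h$ with $h^\pm\ge\|z^\pm_{o,L}\|_1$. It exists because $\|z_{o,L}\|_1\le N$. Put $\mu_{o,L,\pm h^\pm}=z_{o,L}^\pm/h^\pm$, and let the other measures be zero. Then $\Pi\mu=x$ and
$$\sum_{o,L}L^{-1}\rho_{o,L}\le2^p\|x\|^p+4\,\#T\,2^{-k_0p}\le1 .$$
So $\mu\in K$.

*Hypothesis (c).* Let $\mu\in\operatorname{int}K$, and let $\eta=(\eta_{o,L,h})$ be a direction. Apply Lemma 3.4(c) to each component. This gives numbers $H_{o,L,h}$ and measures $z^{o,L,h}_{w,t}$. Put $H_{o,L}=\sum_h|h|^pH_{o,L,h}$. Since $U_0\ge1$,
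$$\mathcal H:=\sum_{o,L}L^{-1}H_{o,L}\le\langle W\dot U,\dot U\rangle+\langle WU,\ddot U\rangle.\tag{3.18}$$

Split $\Pi\eta=\sum_{i\ge0}x_i$, where $x_i$ collects the terms with $L=2^it$. In (3.10), the vector $x_i$ is represented by the measures
$$Z_{w,t}=2^{-i\beta}\,\frac1L\sum_{o:\,w\in T(o,L)}\ \sum_hh\,z^{o,L,h}_{w,t},\qquad L=2^it\le N .$$
At most $L$ vertices $o$ occur in this sum. Apply Jensen's inequality in $o$, then Minkowski's inequality in $h$, and then (3.13). We obtain
$$\begin{aligned}\|x_i\|^p&\le2^{i(1-\beta p)}\sum_{o,L}\frac1{L^2}\sum_{w\in T(o,L)}\Big(\sum_h|h|\,\|z^{o,L,h}_{w,2^{-i}L}\|_1\Big)^p\\&\le C2^{-i\varepsilon p}\sum_{o,L}\frac1L\Big(\sum_h|h|\,H_{o,L,h}^{1/2}\|\mu_{o,L,h}\|_1^{s-1}\Big)^p,\end{aligned}\tag{3.19}$$
where the sums run over $L\ge2^i$.

Recall that $(s-1)p=2-p$. By the Cauchy–Schwarz inequality, the square of the last sum over $h$ is at most
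$$H_{o,L}\sum_h\big(|h|^p\|\mu_{o,L,h}\|_1^2\big)^{s-1}\le H_{o,L}\sum_h\min\{|h|^p,\ \rho_{o,L}^2|h|^{-p}\}^{s-1}\le CH_{o,L}\,\rho_{o,L}^{s-1}.$$
Substitute this into (3.19) and use Hölder's inequality:
$$\|x_i\|^p\le C2^{-i\varepsilon p}\sum_{o,L}\frac1LH_{o,L}^{p/2}\rho_{o,L}^{1-p/2}\le C2^{-i\varepsilon p}\,\mathcal H^{p/2}.$$
Since $\varepsilon>0$, summation over $i$ gives $\|\Pi\eta\|^2\le C\mathcal H$. Together with (3.18), this is hypothesis (c).

Thus Lemma 3.2 applies with $C_0$ independent of $N$. □

We can now prove the main theorem.

**Theorem 3.6.** *Let $q_n=2n/(n-2)$ for $n\ge3$, and let $q_2=\infty$.*

(a) *Let $n\ge3$, and let $\Omega$ be a nonempty open subset of a real Banach space $E$. If there is a strongly monotone, $n$-cyclically monotone operator $G:\Omega\to E^*$, then $E$ has an equivalent $q$-uniformly convex norm for every $q>q_n$.*

(b) *Let $n\ge2$ and $2\le q<q_n$. There are a separable reflexive Banach space $E$ with no equivalent $q$-uniformly convex norm, a constant $M$, and a continuous, bijective, $n$-cyclically monotone operator $G:E\to E^*$ such that*
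$$\langle Gx-Gy,x-y\rangle\ge\|x-y\|^2,\qquad\|Gx\|\le M\|x\|\qquad(x,y\in E).$$

*Proof.* (a) By Lemma 2.2, $G$ is bounded on some ball. After a translation, a dilation and multiplication of $G$ by a positive constant, Lemma 3.1 applies. Choose $r\in(q_n,q)$ and put $\gamma=1/2-1/r$. Then $1/n<\gamma<1/2$, and (3.1) is the hypothesis of Lemma 2.5.

(b) Let $E$ be the $\ell_2$-sum of the finite-dimensional spaces $X_N$, $N=2,4,8,\dots$. It is separable and reflexive. Put $G(x_N)_N=(G_Nx_N)_N$.

By Lemma 3.5, $G$ maps $E$ into $E^*$, satisfies both inequalities, and is $n$-cyclically monotone. It is continuous because each $G_N$ is continuous and $\|G_Nx_N\|\le M\|x_N\|$ controls the tails. It is bijective because each $G_N$ is bijective and $\|G_N^{-1}y\|\le\|y\|$.

Suppose that $E$ has an equivalent $q$-uniformly convex norm. Lemmas 2.4 and 3.3 then give $N=O(N^{\beta q})$. This is impossible, since $\beta q<1$. □

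Taking $n=2$, and then $q=2$, in part (b) answers the question of the introduction.

**Corollary 3.7.** *For each finite $q\ge2$, some reflexive space without an equivalent $q$-uniformly convex norm carries a continuous, everywhere defined, strongly monotone operator of linear growth. For $q=2$, the space and the operator can be chosen so that the operator is also $n$-cyclically monotone, for any prescribed $n$.*

For the class of operators used in [15] we obtain the dual statement.

**Corollary 3.8.** *Put $p_n=2n/(n+2)$.*

(a) *Let $n\ge3$. If a real Banach space $E$ carries a coercive, inverse strongly monotone, $n$-cyclically monotone operator $B:E\to E^*$, then $E$ has an equivalent $r$-uniformly smooth norm for every $1<r<p_n$.*

(b) *For $n\ge2$ and $p_n<r\le2$, some reflexive space carries such an operator and has no equivalent $r$-uniformly smooth norm.*

*Proof.* (a) Let $F\subset E$ be finite-dimensional. By Lemma 2.3, the map $x\mapsto(Bx)|_F$ sends $F$ onto $F^*$. Any right inverse is $n$-cyclically monotone, strongly monotone and bounded on $8B_{F^*}$, with constants independent of $F$. So (3.1) holds in $F^*$ uniformly in $F$.

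Given a martingale in $B_{E^*}$, choose $F$ to nearly norm its finitely many differences. This shows that (3.1) holds in $E^*$. By Lemma 2.5, $E^*$ has an equivalent $q$-uniformly convex norm for each $q>q_n$. In particular $E$ is reflexive. Duality completes the proof, since $1/p_n+1/q_n=1$.

(b) Apply Theorem 3.6(b) with $q=r/(r-1)$, and take $B=G^{-1}$ on $E^*$. It is 1-inverse strongly monotone and $n$-cyclically monotone, and $\langle By,y\rangle\ge M^{-2}\|y\|^2$. □

On the spaces of Theorem 3.6(b), the kernel $G$ has the Lipschitz resolvents that $J$ has in a 2-uniformly convex space.

**Corollary 3.9.** *Let $E$ and $G$ be as in Theorem 3.6(b). Let $A:E\to2^{E^*}$ be maximal monotone, and let $B:E\to E^*$ be $\alpha$-inverse strongly monotone. For $r>0$, the map $(G+rA)^{-1}:E^*\to E$ is everywhere defined and 1-Lipschitz. If $r<\alpha$ and $u,x_0\in E$, then*
$$x_{k+1}=(G+rA)^{-1}(Gu-rBx_k)$$
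*converges strongly, with ratio $r/\alpha$, to the unique solution of $Gu\in Gx+r(A+B)x$.*

*Proof.* The operator $G+rA$ is maximal monotone by [20]. It is strongly monotone with constant 1, and hence surjective, since $E$ is reflexive. Its inverse is therefore 1-Lipschitz. As $B$ is $1/\alpha$-Lipschitz, the contraction principle applies. □

**Remark 3.10.** For $n\ge3$, we do not decide whether Theorem 3.6(a) holds at $q=q_n$. We also do not claim that the algorithm of [15] converges when $J$ is replaced by $G$, since its analysis uses the fact that $J$ is a gradient.

## 4. Numerical Example

We give explicit parameters for the construction of Section 3.

**Example 4.1.** Take $b=0.1$ and $s=1.01$. Then $\theta=0.04$, $p=200/101$ and $\varepsilon=\beta+0.48\kappa-0.505$. Table 1 lists three admissible choices of $\beta$ and $\kappa$.

Table 1: Parameters satisfying conditions (i)–(iii).

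| $n$ | $q_n$ | Excluded power type $q$ | $\beta$ | $\kappa$ | $\varepsilon$ |
|---|---|---|---|---|---|
| 2 | $\infty$ | 10 | 0.09 | 0.9 | 0.017 |
| 3 | 6 | 4 | 0.24 | 0.6 | 0.023 |
| 4 | 4 | 3 | 0.32 | 0.4 | 0.007 |

Condition (ii) holds in the last two rows because $\frac{11}9\tan54^\circ<1.69<\sqrt3$ and $\frac{11}9\tan36^\circ<0.89<1$.

The second row gives a space with a strongly monotone, 3-cyclically monotone operator. By Theorem 3.6, this space has an equivalent $q$-uniformly convex norm for every $q>6$, but none for $q=4$. In particular, no renorming brings it within the hypotheses of [15, Theorem 3.3].
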